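# Sharp limits of a one-evaluation method with modified inertial term for solving unconstrained variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine when a backward ("modified") inertial step can replace the second evaluation of the extragradient method. The question arises from an algorithm of Ndlovu, Jolaoso, Aphane and Abass. We treat unconstrained problems, a constant step size $\lambda$ and inertial coefficients in $[0,\mu]$. For $\mu\le1$, every choice of coefficients fails on a rotation of the plane. For $\mu=1+\varepsilon$ and no viscosity term, the critical value of $\lambda L$ for a preassigned sequence of coefficients to solve all solvable $L$-Lipschitz affine monotone problems is asymptotic to $\sqrt{8\varepsilon/\log(1/\varepsilon)}$ as $\varepsilon\to0$. No bounded sequence allows $\lambda L>\sqrt3$, and this constant is exact for skew-symmetric problems. Finally, for each $\mu>1$, one periodic sequence finds a zero of every locally Lipschitz pseudomonotone field on a finite-dimensional Hadamard manifold, provided that a zero exists and that the step size and viscosity parameters are small enough.

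**Mathematics Subject Classification:** 65K15; 47J25; 90C33; 30C85

**Keywords:** Variational inequality; Inertial method; Lower bound; Critical step size; Viscosity; Hadamard manifold

## 1 Introduction

Variational inequalities describe equilibria of markets, networks and games, and they include convex minimization and saddle point problems. For a vector field $G$ on a Hadamard manifold $M$ and a closed convex set $C\subset M$, the problem reads:

$$\text{Find } p\in C \text{ such that } \langle G(p),\exp_p^{-1}y\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Repeated steps along $-G$ do not solve (1.1) for all monotone fields, since on a rotation the iterates spiral outwards. In 1976, Korpelevich [1] removed this defect with a second evaluation of $G$. The methods of Popov [2] and Malitsky [3] need one new evaluation per iteration, but they evaluate $G$ at one point and step from another. The Lookahead method [4] averages the iterate with a point stored several steps earlier.

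Another line of work starts from Polyak's inertial term [5]. In 2019, Gidel et al. [6] showed that negative momentum gives convergence on bilinear games when the players move alternately. Zhang and Wang [7] showed that constant negative momentum with simultaneous moves is suboptimal. In 2026, Shugart, Wang and Altschuler [8] extended the alternating method to smooth convex-concave problems. Shugart and Altschuler [9] used time-varying step sizes that differ between the players, and observed that no common sequence of step sizes can work. These convergence results need a splitting of the variable into two players, which a general vector field does not have.

In 2024, Ndlovu, Jolaoso, Aphane and Abass [10] proposed a viscosity extragradient method with a modified inertial term. Its version for (1.1), Algorithm 4.2 of [10], begins with

$$\begin{cases}w_n=\exp_{x_n}(\mu_n\exp_{x_n}^{-1}x_{n-1}),\\ u_n=\operatorname{proj}_C\exp_{w_n}(-\lambda G(w_n)),\\ y_n=\operatorname{proj}_{T_n}\exp_{w_n}(-\lambda G(w_n)),\end{cases}\tag{1.2}$$

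where $T_n$ is a half-space containing $u_n$. A Mann step for a nonexpansive mapping $S$ and a viscosity step in the sense of Moudafi [11] follow. The coefficients satisfy $0\le\mu_n\le\mu$, for an unspecified $\mu$, and the safeguard

$$\mu_n\,d(x_n,x_{n-1})\le\xi_n,\qquad \xi_n\to0.\tag{1.3}$$

Two features of (1.2) are unusual. First, $w_n$ moves back towards $x_{n-1}$, and past it if $\mu_n>1$. Second, both projections use $G(w_n)$. This may well be a misprint for $G(u_n)$. As printed, however, Theorem 4.1 of [10] asserts convergence for pseudomonotone Lipschitz fields with a single evaluation, made at the point from which the step is taken. The place of evaluation matters: if $G$ were evaluated at $x_n$ instead, the coefficients $0,1,0,1,\dots$ would reproduce Korpelevich's method in Euclidean space.

Motivated by this, we ask how much of the assertion can be true. We take $C=M$ and $S=I$ throughout, and we obtain the following.

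(i) The assertion is false under (1.3). Without (1.3), it is still false for every step size if $\mu\le1$ (Proposition 3.3).

(ii) For $L$-Lipschitz affine monotone problems, preassigned coefficients and no viscosity term, the critical value of $\lambda L$ at $\mu=1+\varepsilon$ is
$$(1+o(1))\sqrt{\frac{8\varepsilon}{\log(1/\varepsilon)}}\qquad(\varepsilon\to0).$$
It never exceeds $\sqrt3$, and $\sqrt3$ is the exact limit for skew-symmetric problems when $\mu$ may be large. In Hilbert space, both impossibility statements also hold for coefficients chosen adaptively (Theorems 3.7 and 3.8).

(iii) For every $\mu>1$, the assertion becomes true on every finite-dimensional Hadamard manifold if (1.3) is replaced by an explicit periodic sequence in $[0,\mu]$ and the step size and viscosity parameters are small enough (Theorem 4.2).

Thus $\mu=1$ is the exact threshold. In contrast to [6, 8, 9], no splitting into players is used. We are not aware of earlier results of type (ii) or (iii).

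The reduction of affine problems to polynomials is classical; see [12] for its use in games. Lemma 3.2 uses the half-plane argument of Heilmann and Lieb [13]. Lemmas 2.3–2.5 use standard tools of weighted potential theory [14], and the constant $\sqrt3$ reflects Lorentz's theorem on incomplete polynomials [15]. The positive weights in Sect. 4 follow an idea from the stability theory of Runge–Kutta methods [16].

Section 2 collects the tools. Section 3 proves (i) and (ii), and Sect. 4 proves (iii). Section 5 gives two examples.

## 2 Preliminaries

Let $M$ be a smooth finite-dimensional Hadamard manifold, and put $V_p=\frac12d^2(\cdot,p)$. A vector field $G$ is *pseudomonotone* if
$$\langle G(x),\exp_x^{-1}y\rangle\ge0\ \Longrightarrow\ \langle G(y),\exp_y^{-1}x\rangle\le0,\qquad\forall x,y\in M.$$
For $C=M$, the solution set of (1.1) is $\Omega=\{p:G(p)=0\}$.

**Lemma 2.1** [17, 18] *The function $V_p$ is smooth, $\nabla V_p(x)=-\exp_x^{-1}p$, and $\operatorname{Hess}V_p(v,v)\ge\|v\|^2$. Moreover,*
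$$2\langle\exp_x^{-1}p,\exp_x^{-1}q\rangle\ge d^2(x,p)+d^2(x,q)-d^2(p,q).\tag{2.1}$$
*The projection onto a non-empty closed convex set $K$ is nonexpansive. A point $x\in K$ equals $\operatorname{proj}_Kq$ if and only if $\langle\exp_x^{-1}q,\exp_x^{-1}y\rangle\le0$ for all $y\in K$.*

**Lemma 2.2** *If $G$ is continuous and pseudomonotone, then $dV_p(G)\ge0$ for every $p\in\Omega$, and $\Omega$ is closed and convex.*

*Proof* The inequality follows from the definition, and closedness is clear. Let $p,q\in\Omega$ and $z=\exp_p(\tau\exp_p^{-1}q)$ with $\tau\in[0,1]$. The function $W=(1-\tau)V_p+\tau V_q$ satisfies $dW(G)\ge0$ and $\nabla W(z)=0$. At $\exp_z(-rG(z))$ we have $dW(G)=-r\operatorname{Hess}W(G(z),G(z))+o(r)$ as $r\downarrow0$. Hence $G(z)=0$. □

**Lemma 2.3** [14] *Let $U$ have the arcsine distribution on $[A,B]\subset(0,\infty)$. Then*
$$\mathbb E\,U^{-1}=\frac1{\sqrt{AB}},\qquad \mathbb E\log U=2\log\frac{\sqrt A+\sqrt B}2,\qquad \mathbb E\log|U-z|\ge\log\frac{B-A}4\quad\forall z\in\mathbb C.$$

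For $b>0$ and $0<\delta<1$, let $\nu=\nu_{b,\delta}$ be the distribution of $1/U$, where $A=1/b$ and $B=1/(\delta^2b)$. It is supported on $[\delta^2b,b]$. Put $g_\delta=\log\frac{1+\delta}{1-\delta}$. Lemma 2.3, applied to $U$ and to $U+1$, gives
$$\int s\,d\nu=\delta b,\qquad \int\log|1-s/z|\,d\nu\ge-g_\delta\quad(z\ne0),\tag{2.2}$$
$$\int\log(1+s)\,d\nu=2\log\frac{\sqrt{1+\delta^2b}+\delta\sqrt{1+b}}{1+\delta}.\tag{2.3}$$

**Lemma 2.4** *Let $H$ be holomorphic near the closed unit disc, with $H(0)=1$ and $|H|\le e^E$ on the disc. If $b<r<1$, then*
$$\int\log|H|\,d\nu\ge-E\left[\frac{g_\delta+\delta b}{\log(1/r)}+\frac{2\delta b}{r-b}\right].$$

*Proof* Let $z_1,\dots,z_k$ be the zeros of $H$ in $|s|<r$, with multiplicity, and put
$$H_1(s)=H(s)\prod_j\frac{1-\bar z_js}{s-z_j}.$$
By the maximum principle, $|H_1|\le e^E$. Since $|H_1(0)|\ge r^{-k}$, we get $k\le E/\log(1/r)$.

The function $u=E-\log|H_1|$ is nonnegative and harmonic in $|s|<r$, and $u(0)\le E$. Harnack's inequality gives $u(s)-u(0)\le2Es/(r-b)$ for $0\le s\le b$. Furthermore,
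$$\log|H(s)|=\sum_j\big(\log|1-s/z_j|-\log|1-\bar z_js|\big)-\big(u(s)-u(0)\big),$$
and $\log|1-\bar z_js|\le s$. Now integrate and use (2.2). □

**Lemma 2.5** *Let $W(s)=\kappa s$ with $0<\kappa<2$, or $W(s)=\log(1+\kappa s)$ with $0<\kappa<3$. Then there are $k\ge1$, $a_1,\dots,a_k>0$ and $\gamma>0$ such that*
$$e^{kW(s)}\prod_{j=1}^k|1-s/a_j|\le e^{-\gamma s},\qquad0\le s\le1.$$

*Proof* Put $q(\varphi)=(1-\cos\varphi)/2$. In the first case, let $D=2q$ and $W_0(s)=2s$. In the second, let
$$D=\frac{6q}{1+3q}=1-2\sum_{j\ge1}3^{-j}\cos j\varphi,\qquad W_0(s)=\log(1+3s).$$
Then $D\,d\varphi/\pi$ is a probability measure on $[0,\pi]$. The Fourier expansion
$$\log|\cos\vartheta-\cos\varphi|=-\log2-2\sum_{j\ge1}\frac{\cos j\vartheta\cos j\varphi}{j}$$
gives, in both cases,
$$\frac1\pi\int_0^\pi\log|s-q|\,D\,d\varphi=\text{const}-W_0(s),\qquad 0\le s\le1.\tag{2.4}$$

Let $\sigma$ be the image of this measure under $a=b+(1-b)q$, where $0<b<1$. As $b\downarrow0$, the integral $\int a^{-1}d\sigma$ increases to $\frac1\pi\int(D/q)\,d\varphi$. This limit is $2$ in the first case and $3$ in the second. Fix $b$ with $\int a^{-1}d\sigma>\kappa$, and put
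$$U_\sigma(s)=W(s)+\int\log|1-s/a|\,d\sigma(a).$$
Since $\log(1-v)\le-v$ and $W(s)\le\kappa s$,
$$U_\sigma(s)\le\Big(\kappa-\int a^{-1}d\sigma\Big)s,\qquad0\le s\le b.\tag{2.5}$$
On $[b,1]$, (2.4) gives $U_\sigma(s)=\text{const}+W(s)-W_0\big(\frac{s-b}{1-b}\big)$. This function is nonincreasing, because $W_0$ is concave and $W_0'\ge W'>0$. Hence $\max_{[b,1]}U_\sigma<0$.

Choose measures $\sigma_k=\frac1k\sum_{j=1}^k\delta_{a_{j,k}}$ on $[b,1]$ that converge weakly to $\sigma$. Inequality (2.5) also holds for $\sigma_k$, with a negative coefficient when $k$ is large. If $s_k\to s$ in $[b,1]$, truncating the logarithm from below shows that $\limsup U_{\sigma_k}(s_k)\le U_\sigma(s)$. By compactness, $\sup_{[b,1]}U_{\sigma_k}<0$ for large $k$. These two bounds prove the lemma. □

## 3 Main results

Let $\phi:M\to M$ be a $\rho$-contraction with $\rho<1$. For $C=M$ and $S=I$, we have $y_n=u_n$ in (1.2). The method of [10], without the safeguard, takes the following form.

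**Algorithm 3.1** Initialization: choose $x_{-1}=x_0\in M$, $\lambda>0$ and $\{\alpha_n\}\subset[0,1)$.

*Step 1:* Choose $\mu_n$ and compute $w_n=\exp_{x_n}(\mu_n\exp_{x_n}^{-1}x_{n-1})$.

*Step 2:* Compute $y_n=\exp_{w_n}(-\lambda G(w_n))$.

*Step 3:* Compute $x_{n+1}=\exp_{y_n}(\alpha_n\exp_{y_n}^{-1}\phi(x_n))$, increase $n$ and go to Step 1.

An *affine monotone problem* is a field $G(x)=A(x-p)$ on some $\mathbb R^d$, with $\langle Ax,x\rangle\ge0$ for all $x$. For such a problem and $\alpha_n\equiv0$, we have $x_n-p=P_n(I-\lambda A)(x_0-p)$, where
$$P_{-1}=P_0=1,\qquad P_{n+1}(t)=t\big((1-\mu_n)P_n(t)+\mu_nP_{n-1}(t)\big).\tag{3.1}$$
By induction, $P_n(1)=1$, $\deg P_n\le n$, and $t^{\lceil n/2\rceil}$ divides $P_n$ for $n\ge0$.

We say that a sequence $\{\mu_n\}$ *works at level* $\ell$ if Algorithm 3.1 with $\alpha_n\equiv0$ converges to a zero of $G$ for every $x_0$ and every affine monotone problem with $\lambda\|A\|\le\ell$. Let $\Lambda(\mu)$ be the supremum of the levels $\ell>0$ at which some sequence in $[0,\mu]$ works, with $\sup\emptyset=0$. We identify $\mathbb R^2$ with $\mathbb C$, and we begin with the case $\mu\le1$.

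**Lemma 3.2** *Let $\mu_n\in[0,1]$, $Q_{-1}=Q_0=1$ and*
$$Q_{n+1}=(1-\alpha_n)\,t\big((1-\mu_n)Q_n+\mu_nQ_{n-1}\big).$$
*Then all zeros of $Q_n$ lie in $(-\infty,0]$, and for real $\theta$,*
$$|Q_n(1+i\theta)|\ge(1+\theta^2)^{n/4}\prod_{k<n}(1-\alpha_k).$$

*Proof* For $t\notin(-\infty,0]$, write $t=\tau^2$ with $\operatorname{Re}\tau>0$. The ratios $\zeta_n=Q_n/(\tau Q_{n-1})$ satisfy
$$\zeta_0=1/\tau,\qquad\zeta_{n+1}=(1-\alpha_n)\big((1-\mu_n)\tau+\mu_n/\zeta_n\big).\tag{3.2}$$
By induction they are defined and have positive real part. Hence $Q_n(t)\ne0$.

Thus $Q_n$ is a constant times a product of factors $t+a$ with $a\ge0$. As for $P_n$, at least $n/2$ of these factors equal $t$. Each factor satisfies $|1+i\theta+a|\ge1+a$. Finally, $Q_n(1)\ge\prod_{k<n}(1-\alpha_k)$ by induction. □

**Proposition 3.3** *Consider the monotone field $G(x)=-ix$ on $\mathbb C$, with any $\lambda>0$ and $\alpha_n\to0$. In each of the following cases $|x_n|\to\infty$, however the coefficients are chosen:*

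(i) *$\mu_n\in[0,1]$, $\phi\equiv0$ and $x_0\ne0$;*

(ii) *$\mu_n\ge0$ satisfies (1.3), $\phi(x)=x/2$, and $|x_0|$ is large enough.*

*Proof* In case (i), $x_n=Q_n(1+i\lambda)x_0$, and Lemma 3.2 applies.

In case (ii), $x_{n+1}=\tau_nx_n+e_n$, where $\tau_n=\alpha_n/2+(1-\alpha_n)(1+i\lambda)$ and $|e_n|\le|1+i\lambda|\xi_n$. We have $\tau_n\ne0$ and $|\tau_n|\to|1+i\lambda|>1$, so $\pi_n=\tau_0\cdots\tau_{n-1}$ grows geometrically. Therefore $|x_n/\pi_n-x_0|\le\sum_k|e_k/\pi_{k+1}|$ is bounded independently of $n$, $x_0$ and the coefficients. This proves the claim. □

Case (ii) contradicts Theorem 4.1 of [10] as printed. The next lemma limits the effect of coefficients larger than $1$. It is the key to the sharp bound.

**Lemma 3.4** *Let $\mu_n\in[0,1+\varepsilon]$, and let $\tilde P_n$ be the polynomials (3.1) for the coefficients $\min\{\mu_n,1\}$. If $0<\eta\le1/4$ and $|t-1|\le\eta/2$, then $F_n=P_n/\tilde P_n$ satisfies*
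$$|F_n(t)|\le e^{(1+\eta)\varepsilon n}.$$

*Proof* We first show that $\sigma_n=\tilde P_n/\tilde P_{n-1}$ satisfies $|\sigma_n-1|\le\eta$. Apply (3.2) to $\tilde P_n$, with $\alpha_n=0$, so that $\sigma_n=\tau\zeta_n$. Since $|\tau-1|\le|t-1|\le1/8$,
$$r:=\frac{|\tau-1|}{|\tau+1|}=\frac{|t-1|}{|\tau+1|^2}\le\frac\eta6.$$
The disc $\{\zeta:|\zeta-1|\le r|\zeta+1|\}$ is convex, contains $\tau$, and is invariant under $\zeta\mapsto1/\zeta$. By (3.2) it contains every $\zeta_n$. Its points lie within $2r/(1-r)$ of $1$, so $|\sigma_n-1|\le4r/(1-r)^2\le\eta$.

Now put
$$X_n=\max\{|F_n|,|F_{n-1}|\},\qquad Y_n=|F_n-F_{n-1}|,\qquad Z_n=X_n+Y_n/\eta.$$
Then $Z_0=1$.

Suppose that $\mu_n=1-a$ with $a\in[0,1]$. Then $F_{n+1}=(1-\hat\mu)F_n+\hat\mu F_{n-1}$, where
$$\hat\mu=\frac{\mu_n}{1+a(\sigma_n-1)},\qquad|\hat\mu-\mu_n|\le\frac{(1-a)a\eta}{1-a\eta}\le a\eta.$$
Hence $X_{n+1}\le X_n+a\eta Y_n$ and $Y_{n+1}\le(1-a+a\eta)Y_n$. Since $\eta^2\le1-\eta$, we get $Z_{n+1}\le Z_n$.

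Suppose that $\mu_n=1+a$ with $0<a\le\varepsilon$. Then $\tilde P_{n+1}=t\tilde P_{n-1}$, and
$$F_{n+1}=F_{n-1}+a(F_{n-1}-\sigma_nF_n),\qquad|F_{n-1}-\sigma_nF_n|\le Y_n+\eta X_n=\eta Z_n.$$
So each of $X_n$ and $Y_n$ increases by at most $\varepsilon\eta Z_n$. Thus $Z_{n+1}\le(1+(1+\eta)\varepsilon)Z_n$, and the lemma follows. □

**Lemma 3.5** *Let $J\subset\mathbb R$ be bounded. Suppose that a probability measure $\chi$ on $(0,\ell]$ and a number $\gamma>0$ satisfy*
$$\int\log|P_n(1+i\theta)|^2\,d\chi(\theta)\ge\gamma n\tag{3.3}$$
*for all $n$ and all sequences of coefficients in $J$. If $\lambda L\ge\ell$ and $\alpha_n\equiv0$, then:*

(a) *for every sequence in $J$, there is a skew-symmetric linear field on $\mathbb R^2$, of norm at most $L$, for which the iterates are unbounded whenever $x_0\ne0$;*

(b) *there are a skew-adjoint operator of norm at most $L$ on a Hilbert space and a point $x_0$ such that $\|x_n\|^2\ge e^{\gamma n}$ for every choice of coefficients in $J$, including choices that depend on the iterates.*

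*Proof* The functions $n^{-1}\log|P_n(1+i\theta)|^2$ are uniformly bounded above on $(0,\ell]$. By Fatou's lemma, their upper limit is positive at some $\theta$. The field $G(x)=-i\theta x/\lambda$ proves (a).

For (b), regard $L^2(\chi;\mathbb C)$ as a real Hilbert space, and take $(Gx)(\theta)=-i\theta x(\theta)/\lambda$ and $x_0=1$. Then $\|x_n\|^2=\int|P_n(1+i\theta)|^2d\chi\ge e^{\gamma n}$ by Jensen's inequality. □

For the construction, let $\mu=1+\varepsilon>1$ and let $m\ge2$ be even. Consider the block of $m+2$ coefficients
$$(\mu_0,\dots,\mu_{m+1})=\Big(0,\underbrace{\mu,\dots,\mu}_{m},\frac\mu{1+\mu}\Big),\tag{3.4}$$
and let $B_m=P_{m+2}$ be its polynomial. A block that starts with $0$ does not use the preceding iterate. Hence concatenating such blocks multiplies their polynomials. We write $\omega=\varepsilon/\log(1/\varepsilon)$.

**Lemma 3.6** *Fix $a,c>0$. Let $\ell=\sqrt{c\omega}$, and let $m$ be the least even integer with $\mu^m\ge16/(a\ell^2)$. As $\varepsilon\to0$, we have $m\ell^2\to c$ and*
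$$e^{m\ell y/(1+\mu)}B_m(1-\ell y)\to e^{-cy^2/4}\big(1+y^2/a\big)$$
*locally uniformly in $y\in\mathbb C$.*

*Proof* We have $\mu^m\ell^2\to16/a$ and $m\varepsilon\sim\log(1/\varepsilon)$. Hence $m\ell^2\to c$ and $m\varepsilon\ell\to0$.

Let $r_\pm$ be the roots of $r^2+\varepsilon tr-\mu t=0$ that equal $1$ and $-\mu$ at $t=1$. They are holomorphic in $(t,\varepsilon)$ near $(1,0)$. Solving (3.1) with $P_0=1$ and $P_1=t$ gives
$$P_n=\frac{(t-r_-)r_+^n+(r_+-t)r_-^n}{r_+-r_-},\qquad0\le n\le m+1.$$
Since $B_m=t(P_{m+1}+\mu P_m)/(1+\mu)$, we obtain
$$B_m=\frac{t(t-r_-)(r_++\mu)}{(1+\mu)(r_+-r_-)}\;r_+^m\left[1+\frac{(r_+-t)(r_-+\mu)}{(t-r_-)(r_++\mu)}\Big(\frac{r_-}{r_+}\Big)^m\right].\tag{3.5}$$

Put $z=1-t$. The following estimates are uniform for small $\varepsilon$. Implicit differentiation gives
$$r_+=1-\frac z{1+\mu}+O(z^2),\qquad r_-=-\mu+\frac{\mu^2z}{1+\mu}+O(z^2).$$
So the first fraction in (3.5) is $1+O(z)$, and the coefficient of $(r_-/r_+)^m$ is $\mu^3(1+\mu)^{-4}z^2(1+O(z))$. From $r_++r_-=-\varepsilon t$ we get
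$$-r_-/r_+=1+\varepsilon t/r_+=\mu\big(1+O(\varepsilon z)\big).$$
Since $m$ is even, the square bracket at $z=\ell y$ tends to $1+y^2/a$.

Finally, $r_+=\sqrt t$ when $\varepsilon=0$. Therefore
$$\log r_+=-\frac z{1+\mu}-\frac{z^2}4+O(\varepsilon|z|^2+|z|^3),$$
and $e^{m\ell y/(1+\mu)}r_+^m\to e^{-cy^2/4}$. □

**Theorem 3.7** *Fix $c>0$, and put $\ell=\sqrt{c\,\varepsilon/\log(1/\varepsilon)}$. For all sufficiently small $\varepsilon>0$:*

(i) *if $c>8$, conclusions* (a) *and* (b) *of Lemma 3.5 hold for $J=[0,1+\varepsilon]$, $\lambda L\ge\ell$ and $\alpha_n\equiv0$;*

(ii) *if $c<8$, a periodic sequence in $[0,1+\varepsilon]$ works at level $\ell$.*

*Proof* (i) Since $g_\delta/\delta\to2$ as $\delta\to0$, we can fix $\delta\in(0,1)$ and $\eta\in(0,1/4]$ with $c\delta>4(1+\eta)g_\delta$. Put $R=\eta/2$, $b=\ell^2/R^2$ and
$$H(s)=F_n(1+iR\sqrt s)\,F_n(1-iR\sqrt s).$$
This expression is even in $\sqrt s$. By Lemma 3.2, $H$ is therefore holomorphic near the closed unit disc, and $H(0)=1$. By Lemma 3.4, $|H|\le e^{2(1+\eta)\varepsilon n}$ on the disc.

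For $0\le s\le b$, we have $H(s)=|F_n(1+iR\sqrt s)|^2$. Lemma 3.2, applied to $\tilde P_n$, gives
$$\log|P_n(1+iR\sqrt s)|^2\ge\frac n2\log(1+R^2s)+\log H(s)\ge\frac{nR^2s}{2(1+\ell^2)}+\log H(s).$$
Take $r=\varepsilon\log(1/\varepsilon)$, so that $b<r<1$ for small $\varepsilon$. By (2.2) and Lemma 2.4,
$$\frac1n\int\log|P_n(1+iR\sqrt s)|^2d\nu_{b,\delta}\ge\frac{\delta\ell^2}{2(1+\ell^2)}-2(1+\eta)\varepsilon\left[\frac{g_\delta+\delta b}{\log(1/r)}+\frac{2\delta b}{r-b}\right].$$
The right side depends neither on $n$ nor on the coefficients. Since $\log(1/r)\sim\log(1/\varepsilon)$ and $b/r=O(\log^{-2}(1/\varepsilon))$, it equals
$$\omega\big(c\delta/2-2(1+\eta)g_\delta+o(1)\big).$$
This is positive for small $\varepsilon$. Hence (3.3) holds for the image $\chi$ of $\nu_{b,\delta}$ under $s\mapsto R\sqrt s$.

(ii) Take $k$, $a_1,\dots,a_k$ and $\gamma$ from Lemma 2.5 with $W(s)=cs/4$. They do not depend on $\varepsilon$. Let $m_j$ correspond to $a_j$ as in Lemma 3.6. Concatenate the $k$ blocks (3.4), and repeat the result periodically. One period has the polynomial $\Pi=\prod_jB_{m_j}$.

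Put $\beta=\ell\sum_jm_j/(1+\mu)$. Lemma 3.6 shows that $\beta\to\infty$ and that, locally uniformly,
$$\Psi_\varepsilon(y):=e^{\beta y}\,\Pi(1-\ell y)\to\Psi(y):=e^{-kcy^2/4}\prod_j\big(1+y^2/a_j\big).$$
By Lemma 2.5, $|\Psi(iu)|\le e^{-\gamma u^2}$ for $-1\le u\le1$.

The functions $(\Psi_\varepsilon(y)\Psi_\varepsilon(-y)-1)/y^2$ are entire, because $\Psi_\varepsilon(0)=1$. By the maximum principle they converge uniformly on the closed unit disc. At $y=iu$ they equal $(1-|\Psi_\varepsilon(iu)|^2)/u^2$, and their limit there is at least $1-e^{-2\gamma}$. Hence, for small $\varepsilon$,
$$|\Psi_\varepsilon(iu)|<1,\qquad0<|u|\le1.$$

Let $K$ bound $|\Psi_\varepsilon'|$ on the closed unit disc for all small $\varepsilon$, and take $\varepsilon$ so small that $\beta>K$. If $y=v+iu\ne0$, $v\ge0$ and $|y|\le1$, then
$$|\Pi(1-\ell y)|\le e^{-\beta v}\big(|\Psi_\varepsilon(iu)|+Kv\big)<1.\tag{3.6}$$

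Now let $A$ be monotone with $\lambda\|A\|\le\ell$. If $Ax=0$, then $(A+A^T)x=0$, since $A+A^T$ is positive semidefinite. So $\ker A=\ker A^T$ and $\mathbb R^d=\ker A\oplus\operatorname{ran}A$.

The component of $x_n-p$ in $\ker A$ is constant. On $\operatorname{ran}A$, the eigenvalues of $\lambda A/\ell$ are nonzero, have nonnegative real part and have modulus at most $1$. By (3.6), $\Pi(I-\lambda A)$ has spectral radius less than $1$ on this subspace. So the other component tends to zero at the ends of the periods, and hence along the whole sequence. □

We next show that the step size stays bounded however large the coefficients are.

**Theorem 3.8** *Let $\alpha_n\equiv0$ and $\ell=\lambda L>0$.*

(i) *If $\ell>\sqrt3$, conclusions* (a) *and* (b) *of Lemma 3.5 hold for every bounded set $J\subset\mathbb R$.*

(ii) *If $\ell<\sqrt3$, there is a periodic sequence of nonnegative coefficients for which Algorithm 3.1 converges to a zero of $G(x)=A(x-p)$ whenever $A$ is a skew-symmetric matrix with $\|A\|\le L$.*

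*Proof* (i) Put $s=\theta^2$ and $k=\lceil n/2\rceil$. Then $|P_n(1+i\theta)|^2=(1+s)^kq(s)$, where $q$ is a polynomial of degree at most $k$ with $q(0)=1$. By (2.2) and (2.3) with $b=\ell^2$,
$$\int\log\big((1+s)^kq(s)\big)\,d\nu\ge k\Big(\int\log(1+s)\,d\nu-g_\delta\Big)=k\Big(2\delta\big(\sqrt{1+\ell^2}-2\big)+O(\delta^2)\Big).$$
For small $\delta$ this gives (3.3), with $\chi$ the image of $\nu$ under $s\mapsto\sqrt s$.

(ii) For $h>0$, consider the block
$$\Big(0,\ 2+2h,\ 1+\frac{2h}{1+2h},\ \frac12\Big).\tag{3.7}$$
With $z=1-t$, recursion (3.1) gives
$$P_2=t\big(1+(1+2h)z\big),\qquad P_3=t^2(1-2hz),\qquad P_4=t^2(1+hz^2).$$
Take $a_1,\dots,a_k$ from Lemma 2.5 with $W(s)=\log(1+\ell^2s)$. Concatenate the blocks (3.7) with $h=1/(a_j\ell^2)$, and repeat periodically. At $t=1\pm i\ell\sqrt s$, the polynomial of one period has modulus
$$(1+\ell^2s)^k\prod_j|1-s/a_j|<1,\qquad0<s\le1.$$
These points include all eigenvalues of $I-\lambda A$ other than $1$. We conclude as in Theorem 3.7. □

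Since $\Lambda$ is nondecreasing, Proposition 3.3 and the two theorems give the following.

**Corollary 3.9** *We have $\Lambda(\mu)=0$ for $0\le\mu\le1$, and $0<\Lambda(\mu)\le\sqrt3$ for $\mu>1$. Moreover,*
$$\lim_{\varepsilon\downarrow0}\ \Lambda(1+\varepsilon)\sqrt{\frac{\log(1/\varepsilon)}\varepsilon}=2\sqrt2.$$

## 4 Applications

### 4.1 An application to pseudomonotone fields on Hadamard manifolds

Fix $\mu>1$ and consider the block (3.4). Put $s_0=\dots=s_m=1/(1+\mu)$ and $s_{m+1}=1$. If real numbers satisfy $v_{n+1}=(1-\mu_n)v_n+\mu_nv_{n-1}+e_n$ for $0\le n\le m+1$, then
$$v_{m+2}=v_0+\sum_{n=0}^{m+1}s_ne_n.\tag{4.1}$$
Indeed, $\bar v_n=(v_n+\mu v_{n-1})/(1+\mu)$ satisfies $\bar v_1=v_0+s_0e_0$ and $\bar v_{n+1}=\bar v_n+s_ne_n$ for $1\le n\le m$, while $v_{m+2}=\bar v_{m+1}+e_{m+1}$. All the weights are positive, although $1-\mu<0$.

Let $d_n=(1-(-\mu)^n)/(1+\mu)$, so that $d_0=0$ and $d_{n+1}=1-\mu d_n$. Define
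$$\Gamma=\sum_{n=0}^{m+1}s_n\big(\mu_n(1-\mu_n)d_n^2-1\big)=\frac{\mu}{(1+\mu)^2}\Big(d_{m+1}^2-(\mu^2-1)\sum_{n=0}^md_n^2\Big)-\frac{m+1}{1+\mu}-1.$$
Summing the recursion for $d_n$, and its square, gives
$$(1+\mu)\sum_{n=0}^md_n=m+1-d_{m+1},\qquad d_{m+1}^2-(\mu^2-1)\sum_{n=0}^md_n^2=m+1-2\mu\sum_{n=0}^md_n.$$
Since $m$ is even, it follows that
$$\Gamma=\frac{2\mu^2(1+\mu^{m+1})}{(1+\mu)^4}-\frac{(m+1)(1+\mu+2\mu^2)}{(1+\mu)^3}-1.\tag{4.2}$$
This is positive for large even $m$. We fix such an $m$, which depends only on $\mu$.

**Lemma 4.1** *Let $G$ be locally Lipschitz and pseudomonotone, and let $\mathcal K\subset M$ be compact. There are $\eta_0,K>0$ with the following property. Run the block (3.4) from $x_0=x\in\mathcal K$ with $\lambda,\alpha_n\le\eta_0$, and put*
$$\varrho=\lambda\|G(x)\|,\qquad\bar\alpha=\sum_{n=0}^{m+1} s_n\alpha_n.$$
*Then all points of the block lie within $K(\varrho+\bar\alpha)$ of $x$. For every $p\in\Omega\cap\mathcal K$,*
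$$V_p(x_{m+2})\le V_p(x)-\frac\Gamma8\varrho^2-\bar\alpha\,h_p(x)+K\bar\alpha^2,\tag{4.3}$$
*where $h_p(x)=\langle\exp_x^{-1}p,\exp_x^{-1}\phi(x)\rangle$.*

*Proof* We use normal coordinates on the unit ball about $x$. By compactness, the implied constants below are uniform in $x,p\in\mathcal K$ and in small $\eta_0$. In these coordinates $G$ is Lipschitz, and for short vectors and nearby points,
$$\exp_av=a+v+O(|v|^2),\qquad\exp_a^{-1}b=b-a+O(|b-a|^2).$$

Put $g=\lambda G(x)$ and $\Delta=\varrho+\bar\alpha=O(\eta_0)$. Note that $\alpha_n=O(\bar\alpha)$. Induction over the $m+2$ steps shows that all points of the block are $O(\Delta)$, and that $\lambda G(w_n)=g+O(\eta_0\Delta)$. Consequently,
$$x_{n+1}-x_n=-\mu_n(x_n-x_{n-1})-g+O(\eta_0\varrho+\bar\alpha),$$
and so
$$x_n-x_{n-1}=-d_ng+O(\eta_0\varrho+\bar\alpha),\qquad1\le n\le m+1.\tag{4.4}$$

Write $V=V_p$, $\mathcal H=\operatorname{Hess}_xV(g,g)\ge\varrho^2$ and $\mathcal E=\eta_0\varrho^2+\bar\alpha\Delta$. For $n\ge1$, consider the geodesic $r\mapsto\exp_{x_n}(r\exp_{x_n}^{-1}x_{n-1})$ on $[0,\mu]$. By (4.4), the second derivative of $V$ along it is $d_n^2\mathcal H+O(\mathcal E)$. Hence
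$$V(w_n)=(1-\mu_n)V(x_n)+\mu_nV(x_{n-1})-\tfrac12\mu_n(1-\mu_n)d_n^2\mathcal H+O(\mathcal E).$$
This also holds for $n=0$, since $\mu_0=0$.

Along the geodesic from $w_n$ to $y_n$, the initial derivative of $V$ is nonpositive by Lemma 2.2, and the second derivative is $\mathcal H+O(\mathcal E)$. Thus
$$V(y_n)\le V(w_n)+\tfrac12\mathcal H+O(\mathcal E).$$
A first-order expansion of Step 3 gives
$$V(x_{n+1})=V(y_n)-\alpha_nh_p(x)+O(\bar\alpha\Delta).$$

We add these three relations and apply (4.1) to $v_n=V(x_n)$. Since the weights are positive,
$$V(x_{m+2})\le V(x)-\tfrac12\Gamma\mathcal H-\bar\alpha h_p(x)+O(\eta_0\varrho^2+\bar\alpha\varrho+\bar\alpha^2).$$
For small $\eta_0$, Young's inequality bounds the error by $\frac38\Gamma\varrho^2+K\bar\alpha^2$. This proves (4.3). □

**Theorem 4.2** *Let $\mu>1$, let $m$ be even with $\Gamma>0$, and let $\{\mu_n\}$ repeat the block (3.4). Let $G$ be a locally Lipschitz pseudomonotone field on a finite-dimensional Hadamard manifold $M$, with $\Omega\ne\emptyset$. For every contraction $\phi$ and every $x_0\in M$, there is $\eta_0>0$ such that the following hold for Algorithm 3.1 whenever $0<\lambda\le\eta_0$ and $0\le\alpha_n\le\eta_0$.*

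(i) *If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n$ converges to the unique point $p$ with $p=\operatorname{proj}_\Omega\phi(p)$.*

(ii) *If $\alpha_n\equiv0$, then $x_n$ converges to a point of $\Omega$.*

*Proof* By Lemmas 2.1 and 2.2, $\operatorname{proj}_\Omega\circ\,\phi$ is a contraction, so $p$ exists and is unique. Write $h=h_p$. By (2.1),
$$2h(x)\ge d^2(x,p)-\big(\rho\,d(x,p)+d(\phi(p),p)\big)^2.$$
Choose $R\ge d(x_0,p)+1$ such that $h(x)\ge1$ whenever $d(x,p)\ge R-1$. Apply Lemma 4.1 to the closed ball $\mathcal K$ of radius $R$ about $p$. Decrease $\eta_0$ so that $K(\varrho+\bar\alpha)\le1$ for all blocks starting in $\mathcal K$.

Let $X_k=x_{k(m+2)}$, and let $\bar\alpha_k$ belong to the block starting at $X_k$. Suppose that $X_k\in\mathcal K$. If $d(X_k,p)\le R-1$, then $X_{k+1}\in\mathcal K$, because $d(X_k,X_{k+1})\le1$. Otherwise, (4.3) gives $V_p(X_{k+1})\le V_p(X_k)$. So all $X_k$ lie in $\mathcal K$.

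(i) We claim that $h>0$ on $\Omega\setminus\{p\}$. Suppose that $h(x)\le0$ for such an $x$, and let $\Sigma\subset\Omega$ be the geodesic segment from $p$ to $x$. By Lemma 2.1, both $x$ and $p$ are fixed points of the contraction $\operatorname{proj}_\Sigma\circ\,\phi$. This is impossible.

Fix $r>0$. By compactness, there is $c_r>0$ such that $\max\{\|G\|,h\}\ge c_r$ on $\{x\in\mathcal K:d(x,p)\ge r\}$. Since $\bar\alpha_k\to0$, (4.3) shows that for large $k$,
$$d(X_k,p)\ge r\ \Longrightarrow\ V_p(X_{k+1})\le V_p(X_k)-\tfrac12c_r\bar\alpha_k.$$
As $\sum\bar\alpha_k=\infty$, we have $d(X_k,p)<r$ infinitely often. At such indices, $V_p$ increases by at most $O(\bar\alpha_k)$. Therefore $\limsup V_p(X_k)\le r^2/2$. Since $r$ is arbitrary, $X_k\to p$.

(ii) Now (4.3) gives $\sum\|G(X_k)\|^2<\infty$, so $\{X_k\}$ has a cluster point $p'\in\Omega\cap\mathcal K$. By (4.3) for $p'$, the distances $d(X_k,p')$ are nonincreasing. Hence $X_k\to p'$.

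In both cases, the first assertion of Lemma 4.1 shows that the whole sequence has the same limit. □

## 5 Numerical example

The values below are exact. In both examples $\alpha_n\equiv0$.

**Example 5.1** For $\mu=2$ and $m=4$, formula (4.2) gives $\Gamma=2/9$. So Theorem 4.2 applies to the periodic sequence $(0,2,2,2,2,\frac23)$. Its polynomial is $B_4(t)=t^3(t^3+2t^2-8t+8)/3$, and with $s=\theta^2$,
$$|B_4(1+i\theta)|^2=\tfrac19(1+s)^3(9-29s+27s^2+s^3).$$
Table 1 compares four methods for $G(x)=-ix$ and $\lambda=1/\sqrt2$. The periodic sequence restores convergence, although here it is somewhat slower than the extragradient method.

**Table 1** Squared relative error after $6k$ evaluations of $G$

| Method | Squared relative error |
|---|---|
| Algorithm 3.1 with $\mu_n\equiv0$ | $(729/64)^k$ |
| Algorithm 3.1 with any $\mu_n\in[0,1]$ | at least $(27/8)^k$ |
| Algorithm 3.1 with period $(0,2,2,2,2,\frac23)$ | $(33/64)^k$ |
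| Extragradient method | $(27/64)^k$ |

**Example 5.2** For $h=1$, the block (3.7) is $(0,4,\frac53,\frac12)$, and $|P_4(1+i\theta)|=|1-\theta^4|$. Its repetition solves every skew-symmetric problem with $\lambda L<2^{1/4}$. On this class, the extragradient method requires $\lambda L<1$.

## 6 Conclusion

For unconstrained problems with a constant step size, the modified inertial step of [10] can replace the second evaluation of the field exactly when its coefficients may exceed $1$, and the safeguard (1.3) must then be dropped. For affine monotone problems without viscosity, we found the exact asymptotics of the critical step size near this threshold, together with the absolute barrier $\sqrt3$. On Hadamard manifolds, we proved convergence for small steps, with a bound that depends on the problem and the starting point. We have not determined the critical step size for nonlinear fields, and our convergence results do not cover constrained problems.
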